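\documentclass{article}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Rare Points Limit Diameter-Based Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{splitting index} $(\rho,\epsilon,\tau)$ is usually read as saying that $\rho$ governs the labels an active learner needs and $\tau$ governs the unlabeled data. We show that $\tau$ governs labels too, and we determine how. For VC dimension $d$ and $\tau\le\epsilon^5$, the worst-case label complexity is $\Theta\big(\min\big\{\frac d\epsilon,\frac{d\log(1/\tau)}{\rho\log(1/\rho)}\big\}\big)$. The factor $\log(1/\tau)$, whose status Hanneke posed as an open problem, is necessary already for linear separators in $\R^4$. We also find the exact loss in passing to the \emph{average} splitting index of Tosh and Dasgupta. For constant $\rho$ it is not $\log(1/\epsilon)$, as they state, but $\Theta(\min\{\log\log\log(1/\tau),1/\epsilon\})$.
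\end{abstract}

\section{Introduction}

A pool-based active learner sees a large supply of unlabeled points and pays only for the labels it asks for. How much this helps depends on whether the pool holds informative points. Dasgupta's \emph{splitting index}~\cite{D05} makes this precise. A class has index $(\rho,\epsilon,\tau)$ if, for any finite set of pairs of classifiers more than $\epsilon$ apart, a $\tau$ fraction of the data consists of points whose label is sure to dispose of a $\rho$ fraction of the pairs.

Tosh and Dasgupta~\cite{TD17} turned this idea into a sampling algorithm, DBAL, which shrinks the average diameter of the version space under a prior $\pi$. For a target $h^*$, their Lemma~3 and Theorem~8 combine to give a label bound of order
\begin{equation}\label{eq:dbal}
\log\frac1\epsilon\ \cdot\ \frac1\rho\,\log\frac{1}{\epsilon\,\pi(h^*)} .
\end{equation}
The first factor is the price of replacing the splitting index by an averaged version. The last is the price of locating $h^*$ in a finite class. When that class comes from restricting a class of VC dimension $d$ to a pool of $1/\tau$ points, this price can be about $d\log(1/\tau)$.

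The same $\log(1/\tau)$ appears in Dasgupta's original bound, and it looks like an artifact. There are only $(1/\epsilon)^{O(d)}$ essentially different classifiers, and a learner with unlimited unlabeled data has no evident reason to care how rare the good points are. If the factor could be removed, then $\rho$ would determine the label complexity up to a factor of $d\,\mathrm{polylog}(1/\epsilon)$. Hanneke~\cite{H14} singled out this factor as an important open problem.

In this paper we determine how far each part of (\ref{eq:dbal}) can be improved.
\begin{itemize}
\item \emph{The cost of averaging} (Theorem~\ref{thm:avg}). We find the worst-case loss up to a constant. For constant $\rho$ it is $\min\{\log\log\log(1/\tau),1/\epsilon\}$. When $\tau$ is polynomial in $\epsilon$, this improves the first factor of (\ref{eq:dbal}) to $\log\log\log(1/\epsilon)$. When $\tau$ is extremely small, it gives a counterexample to Lemma~3 of~\cite{TD17}.
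\item \emph{The optimal label complexity} (Theorem~\ref{thm:opt}). For $\tau\le\epsilon^5$, the worst-case number of labels needed for error $O(\epsilon)$ is
\[ \Theta\left(\min\left\{\frac d\epsilon,\ \frac{d\log(1/\tau)}{\rho\log(1/\rho)}\right\}\right). \]
The lower bound allows unlimited unlabeled data, unlimited computation, and a target drawn from a known prior.
\item \emph{Linear separators} (Theorem~\ref{thm:lin}). The factor $\log(1/\tau)$ is needed for the full class of homogeneous linear separators in $\R^4$. There is even a single distribution under which this class has $\rho\ge1/18$ at every scale, while its label complexity comes as close to the passive rate $1/\epsilon$ as we like.
\end{itemize}

A toy example shows where $\log(1/\tau)$ comes from. Take $M$ points on a line and $n$ further points. A target $\theta\in\{1,\dots,M\}$ acts as a threshold on the line, and among the further points it marks only the one numbered $\theta\bmod n$. A median query on the line disposes of half of any set of pairs, so $\rho=1/2$ with $\tau\approx1/M$. But binary search says nothing about $\theta\bmod n$ until it is nearly over. The work lies in making this obstruction tight in all parameters, and in producing it for linear separators, where we get to choose only the distribution.

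\section{Related work}

Our results touch three lines of research.

The first is the study of the splitting index itself. Applied at a single scale, Dasgupta's argument~\cite{D05} uses $O(\frac d\rho\log\frac{d}{\rho\epsilon\tau})$ labels, and his lower bound is of order $1/\rho$. Hanneke raises the dependence on $\tau$ after Theorem~8.2 of~\cite{H14}. Hanneke and Yang~\cite{HY15} show that in the worst case over distributions, $1/\rho$ is governed by the star number. Tosh and Hsu~\cite{TH20} extend DBAL to noise and to general structures, and their Bayesian bound also contains $\frac d\rho\log\frac1\tau$. Price and Zhou~\cite{PZ23} respond to Hanneke's question with a learner that competes with the optimal one. Their bound is relative to the optimum, so it does not say whether the optimum is controlled by $\rho$, $d$ and $\epsilon$. Sharma~\cite{S26} removes all distribution-dependent factors for linear separators when the data directions have full support and put no mass on hyperplanes. He also proves $\Omega(1/\epsilon)$ lower bounds when either assumption is dropped, one of them in $\R^4$. What distinguishes our examples is that the whole class has constant $\rho$ with a positive $\tau$, and the dependence on that $\tau$ is tight.

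The second line compares the length of certificates with the cost of finding them. For exact learning with extended teaching dimension $s$, Moshkov~\cite{M83} and Heged\H{u}s~\cite{He95} obtain the bound $\frac{s}{\log s}\log|\HH|$, and Hanneke~\cite{H07} brought such certificates to active learning. Our saving of $\log(1/\rho)$ and our use of $s$-ary trees are modeled on that theory. Search problems with short certificates can need deep decision trees~\cite{LNNW95}. The closest instance in learning is due to Wang and Dughmi~\cite{WD26}, who build a class of piecewise linear classifiers with certificates of size two that needs polynomially many membership queries. Their theorem is about distribution-free learning and does not involve $\rho$ or $\tau$. Our upper bound uses mass-splitting queries as in~\cite{D04}, and counts information as in~\cite{FSST97}.

The third line compares conditions on sets with the same conditions on weightings. Gaps are known for Kelley's intersection number~\cite{GP01} and between the Hall ratio and the fractional chromatic number~\cite{DOW20}. From the latter setting we borrow the device of groups with equal weight and rapidly growing sizes. We know of no earlier example separating the splitting index from its average.

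\section{Preliminaries}

Let $\HH$ be a class of functions $\X\to\{0,1\}$, let $\D$ be a distribution on $\X$, and write $d(h,h')=\Pr_{x\sim\D}(h(x)\ne h'(x))$. A \emph{learner} knows $\HH$ and $\D$, may be randomized, may query the target $h^*\in\HH$ at any point of $\X$, and may output any classifier. Let $\Lambda(\epsilon)$ be the least $q$ for which some learner, making at most $q$ queries, has error at most $\epsilon$ with probability at least $2/3$ for every target. Lower bounds on $\Lambda$ hold for pools of every size.

\subsection{Three Notions of Splitting}

An \emph{edge} is a pair $\{h,h'\}\subset\HH$, and its \emph{length} is $d(h,h')$. An answer to a query \emph{kills} an edge if it contradicts at least one endpoint. All measures on edges, and all priors in the definitions below, are finitely supported. A point \emph{$\rho$-splits} a measure $\mu$ on edges if each of its two possible answers kills at least a $\rho$ fraction of $\mu$. A finite set of edges is identified with its counting measure.

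For a prior $\pi$ and $V\subset\HH$, the \emph{average diameter} is $\Phi(V)=\E_{h,h'\sim\pi|_V}[d(h,h')]$. Let $\mu_V$ give each edge within $V$ the weight $\pi(h)\pi(h')d(h,h')$. Now consider the requirement
\[ \Pr_{x\sim\D}(x\ \rho\text{-splits }\mu)\ \ge\ \tau . \]
We say $\HH$ has
\begin{itemize}
\item \emph{splitting index} $(\rho,\epsilon,\tau)$ if this holds for every finite set of edges longer than $\epsilon$;
\item \emph{weighted splitting index} $(\rho,\epsilon,\tau)$ if it holds for every measure on edges longer than $\epsilon$;
\item \emph{average splitting index} $(\rho,\epsilon,\tau)$ if it holds for every $\mu_V$ with $\Phi(V)>\epsilon$.
\end{itemize}
The first and third are the definitions of~\cite{D05} and~\cite{TD17}. The second clearly implies the first, and it also controls the third.

\begin{lemma}\label{lem:weighted}
Fix any prior.
\begin{itemize}
\item[(a)] Weighted splitting index $(\rho,\epsilon,\tau)$ implies average splitting index $((1-\epsilon/\epsilon')\rho,\epsilon',\tau)$ for all $\epsilon'>\epsilon$.
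\item[(b)] Every class has average splitting index $(\epsilon,2\epsilon,\epsilon)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), edges of length at most $\epsilon$ carry at most an $\epsilon/\Phi(V)$ fraction of $\mu_V$. For (b), consider the fraction of $\mu_V$ on edges whose endpoints disagree at a random $x$. It lies in $[0,1]$ and has mean $\E[d(h,h')^2]/\Phi(V)\ge\Phi(V)>2\epsilon$. So it is at least $\epsilon$ with probability at least $\epsilon$.
\end{proof}

\subsection{Two Ways to Split a Measure}

Our examples will be splittable because they have short certificates.

\begin{lemma}\label{lem:cert}
Let $\mu$ be a measure on edges and let $T\subset\X$. Suppose that every labeling $f:T\to\{0,1\}$ contains at most $s$ answers that together kill all of $\mu$. Then some point of $T$ $(1/s)$-splits $\mu$.
\end{lemma}
\begin{proof}
Otherwise, let $f(x)$ be an answer at $x$ that kills less than a $1/s$ fraction of $\mu$. No $s$ of these answers kill everything.
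\end{proof}

Our upper bounds use the fact that a well-spread measure behaves like a set. Throughout, put
\[ m\ =\ \frac{12}{\rho}\ln\frac4\tau . \]

\begin{lemma}\label{lem:flat}
Suppose $\HH$ has splitting index $(\rho,\epsilon,\tau)$. Let $\mu$ be a probability measure on edges longer than $\epsilon$ with all weights at most $1/m$. Then the set $G$ of points that $(\rho/4)$-split $\mu$ has $\D(G)\ge\tau/2$.
\end{lemma}
\begin{proof}
Form a set $E$ by including each edge $e$ independently with probability $m\mu(e)$. Fix $x\notin G$ and an answer at $x$ that kills less than $\rho/4$ of $\mu$. By Chernoff bounds, this answer kills $\rho m/2$ or more edges of $E$ with probability at most $e^{-\rho m/12}=\tau/4$, and $|E|\le m/2$ with probability at most $e^{-m/8}\le\tau/4$. So $x$ $\rho$-splits $E$ with probability at most $\tau/2$. Averaging over $E$ and $x$ gives $\tau\le\D(G)+\tau/2$.
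\end{proof}

\section{The Cost of Averaging}

Let $k$ be the least positive integer with $(1/\rho)^{2^k}\ge\ln(4/\tau)$, and let $L$ be its truncation at $\rho/\epsilon$:
\[ k=\max\left\{1,\left\lceil\log_2\frac{\ln\ln(4/\tau)}{\ln(1/\rho)}\right\rceil\right\},\qquad L=\min\left\{k,\frac\rho\epsilon\right\}. \]

\begin{theorem}\label{thm:avg}
Let $\epsilon\le\rho\le1/8$ and $0<\tau\le\epsilon^2$.
\begin{itemize}
\item[(a)] A class with splitting index $(\rho,\epsilon,\tau)$ has average splitting index $(\frac{\rho}{256L},2\epsilon,\frac\tau2)$ under every prior.
\item[(b)] There are a finite class with splitting index $(\rho,\epsilon,\tau)$ and a prior with $\Phi(\HH)>2\epsilon$ such that no point of $\X$ $\frac{1500\rho}{L}$-splits $\mu_\HH$.
\end{itemize}
\end{theorem}

\paragraph{Remark 1:} Part (a) replaces the first factor of (\ref{eq:dbal}) by $L$, with no change to DBAL. In particular the loss is only a constant whenever $\tau\ge4e^{-1/\rho^2}$.

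\paragraph{Remark 2:} Lemma~3 of~\cite{TD17} asserts average splitting index $(\rho/(4\lceil\log(1/\epsilon)\rceil),2\epsilon,\tau)$. Take $\rho=1/8$ and $\tau$ so small that $k\ge1/\epsilon$. In part (b), no point then achieves $1500\epsilon$, which contradicts that lemma for small $\epsilon$. Its proof applies the splitting index to a sequence of sampled edges, and such a sequence contains repetitions. If the definition is strengthened to the weighted index, then by Lemma~\ref{lem:weighted}(a) the loss is only a factor of two.

\subsection{Rounding a Measure to an Edge Set}

Grouping edges by weight is the natural way to turn a measure into a set, but we can do better by discarding the given edges. A measure that is hard to split yields many mutually distant hypotheses, and we are free to join these in any pattern. Degrees in a simple graph can imitate weights over a polynomial range, so few groups are needed.

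\begin{lemma}\label{lem:round}
If $\rho\le1/8$ and $\tau\le\epsilon$, then splitting index $(\rho,\epsilon,\tau)$ implies weighted splitting index $(\frac{\rho}{32k},\frac{7\epsilon}4,\frac\tau2)$.
\end{lemma}
\begin{proof}
Put $\beta=\rho/(32k)$. Let $\mu$ be a probability measure on edges longer than $7\epsilon/4$, let $G$ be the set of points that $\beta$-split it, and suppose $\D(G)<\tau/2$. For $x\notin G$ let $f(x)$ be an answer that kills less than $\beta$ of $\mu$. Define
\[ A_h=\{x\notin G: h(x)\ne f(x)\}. \]
Since $\D(G)<\epsilon/2$, every edge of $\mu$ has an endpoint $h$ with $\D(A_h)>5\epsilon/8$. Choose one such endpoint per edge, and let $\nu$ be its distribution under $\mu$. Then
\begin{equation}\label{eq:light}
\nu\{h:x\in A_h\}<\beta\quad\text{for all }x .
\end{equation}
In particular $\nu(h)<\beta$ for all $h$.

We first check that $\nu$ has no heavy balls. If $h,h'$ are in its support and $d(h,h')\le\epsilon$, then
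\[ 2\D(A_h\cap A_{h'})\ \ge\ \D(A_h)+\D(A_{h'})-\epsilon\ \ge\ \D(A_h)-\tfrac38\epsilon\ \ge\ \tfrac25\D(A_h). \]
By (\ref{eq:light}), $\E_{h'\sim\nu}[\D(A_h\cap A_{h'})]\le\beta\D(A_h)$. So for every $h$ in the support, Markov's inequality gives
\begin{equation}\label{eq:ball}
\nu\{h':d(h,h')\le\epsilon\}\ \le\ 5\beta\ \le\ \frac1{8k}.
\end{equation}
Let $\lambda_j=\rho^{2^j}/(16k)$. Then $\lambda_0>\beta$ and $\lambda_{j+1}=16k\lambda_j^2$, and the definition of $k$ gives $\lambda_k^2\le\rho/(256\ln(4/\tau))$.

\paragraph{Case 1: the set $U=\{h:0<\nu(h)\le\lambda_k\}$ has mass $p\ge1/2$.} Draw $h,h'\sim\nu$ independently, and condition on $h,h'\in U$ and $d(h,h')>\epsilon$. By (\ref{eq:ball}) this event has probability at least $3p^2/4\ge3/16$. The resulting measure on edges has weights at most $\frac{32}3\lambda_k^2\le1/m$. For $x\notin G$, by (\ref{eq:light}), the answer $f(x)$ kills at most $2\beta p/(3p^2/4)\le16\beta/3<\rho/4$ of it. Hence only points of $G$ can $(\rho/4)$-split it, contradicting Lemma~\ref{lem:flat}.

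\paragraph{Case 2: for some $0\le j<k$, the set $U=\{h:\lambda_{j+1}<\nu(h)\le\lambda_j\}$ has mass $p\ge1/(2k)$.} Give each edge within $U$ that is longer than $\epsilon$ the value $\nu(h)\nu(h')/\lambda_j^2\in[0,1]$. Put $a_h=\nu(h)p/\lambda_j^2$, so that $a_h\ge16kp\ge8$. By (\ref{eq:ball}), the values at $h$ sum to between $3a_h/4$ and $a_h$.

The Beck--Fiala theorem~\cite{BF81} says that values in $[0,1]$ on the edges of a graph can be rounded to $\{0,1\}$ while changing the sum at each vertex by at most $2$. This gives a set $E$ of edges longer than $\epsilon$ in which each $h\in U$ has degree between $a_h/2$ and $5a_h/4$. Thus $|E|\ge p^2/(4\lambda_j^2)$. For $x\notin G$, by (\ref{eq:light}), the answer $f(x)$ kills at most $5\beta p/(4\lambda_j^2)$ edges. As a fraction of $E$ this is at most $5\beta/p\le10k\beta<\rho$. Hence only points of $G$ can $\rho$-split $E$, contradicting the splitting index.

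\medskip
One of the two cases must hold, so $\D(G)\ge\tau/2$.
\end{proof}

Theorem~\ref{thm:avg}(a) follows from Lemmas~\ref{lem:round} and~\ref{lem:weighted}(a) when $L=k$, and from Lemma~\ref{lem:weighted}(b) when $L=\rho/\epsilon$.

\subsection{A Class That Resists Averaging}

The proof above suggests what a bad example should look like. The prior should be shared equally among groups whose sizes grow so quickly that a simple graph can make real use of only one.

\begin{proof}[Proof of Theorem~\ref{thm:avg}(b)]
Let $s=\lfloor1/(4\rho)\rfloor$, so that $s\ge2$ and $s\ge1/(8\rho)$.

If $L<8$, take the indicators of $s$ points of mass $4\epsilon$ each, put any remaining mass on one further point, and use the uniform prior. Then $\Phi(\HH)\ge4\epsilon$. Every edge set is $(2/s)$-split by one of the $s$ points, while the answer $0$ never kills more than a fraction $2/s\le16\rho$ of $\mu_\HH$.

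Now let $L\ge8$. Put $\ell=\lfloor L/4\rfloor\ge L/8$ and $r=\ell s\ge4$. The class $\HH$ is a disjoint union of groups $U_1,\dots,U_\ell$ of sizes $n_j=r^{3^j}$. The prior picks a uniform group and then a uniform member. Data points are subsets $A\subset\HH$, with $h(A)=1$ if and only if $h\in A$. A subset has \emph{type $j$} if it contains exactly a $1/s$ fraction of $U_j$ and a $1/r$ fraction of each other group. The space $\X$ consists of these subsets and $\emptyset$. With probability $4\epsilon r\le1$, the distribution $\D$ picks a uniform type and then a uniform subset of that type. Otherwise it picks $\emptyset$.

\paragraph{No point splits $\mu_\HH$ well.} A random subset of a random type contains a given $h$ with probability between $1/r$ and $2/r$. Given that it does, it contains another given $h'$ with probability at most $1/2$. So all distances lie in $[4\epsilon,16\epsilon]$, and $\Phi(\HH)\ge4\epsilon(1-1/n_1)>3\epsilon$. Every $A\in\X$ has $\pi(A)\le2/r$. The fraction of $\mu_\HH$ killed by the answer $0$ is therefore at most
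\[ \frac{2\pi(A)\cdot16\epsilon}{3\epsilon}\ <\ \frac{22}{r}\ <\ \frac{1500\rho}{L}. \]

\paragraph{Every edge set is split.} Let $E$ be a set of $K\ge1$ edges. Call $U_i$ \emph{large} if $n_i\ge2rK$. Let $U_j$ be the last group that is not large, or let $j=1$ if all are large. If $j>1$, the number of edges within $U_1\cup\dots\cup U_{j-1}$ is at most
\[ 2n_{j-1}^2\ =\ 2n_j/n_{j-1}\ <\ 4rK/r^3\ \le\ K/2 . \]
So at least $K/2$ edges have an endpoint in $U_j\cup\dots\cup U_\ell$.

Choose a random $A$ of type $j$, independently across groups, as follows. In $U_1,\dots,U_j$ take uniform subsets of the required sizes. In each later group, include each endpoint of $E$ independently with probability $1/2$, and fill up to the required size with non-endpoints. This is possible because the group is large. If $\{h,h'\}\in E$ and $h\in U_j\cup\dots\cup U_\ell$, then $\Pr(h\in A,\,h'\notin A)\ge1/(2s)$. So some $A$ separates the endpoints of at least $K/(4s)\ge\rho K$ edges.

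It remains to bound the mass of this point. We have $2r\le\ell/\rho\le\rho^{-\ell}$ and $\ell3^\ell+1\le8^\ell\le2^{k-1}$. By the minimality of $k$,
\[ |\HH|\ \le\ 2r^{3^\ell}\ \le\ \rho^{-\ell3^\ell}\ \le\ \rho\ln(4/\tau)\ \le\ \tfrac12\log_2(1/\tau). \]
Hence $\D(\{A\})\ge(4\epsilon r/\ell)\,2^{-|\HH|}\ge\epsilon\sqrt\tau\ge\tau$.
\end{proof}

\section{The Optimal Label Complexity}

We next turn to the rest of (\ref{eq:dbal}), and ask what any learner can achieve.

\begin{theorem}\label{thm:opt}
There is a constant $\rho_0>0$ for which the following holds. Let $d\ge2$, $\epsilon\le\rho\le\rho_0$ and $0<\tau\le\epsilon^5$, and put
\[ Q=\min\left\{\frac d\epsilon,\ \frac{d\log(1/\tau)}{\rho\log(1/\rho)}\right\}. \]
\begin{itemize}
\item[(a)] Every class with VC dimension at most $d$ and splitting index $(\rho,\epsilon,\tau)$ has $\Lambda(5\epsilon)=O(Q)$.
\item[(b)] Some finite class with VC dimension at most $d$ and weighted splitting index $(\rho,\epsilon,\tau)$ has $\Lambda(20\epsilon)=\Omega(Q)$. This holds even when the target is drawn uniformly from the class.
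\end{itemize}
\end{theorem}

\paragraph{Remark 3:} Under the uniform prior, the class in (b) has average splitting index $(\rho/2,2\epsilon,\tau)$ and $\log(1/\pi(h^*))=\Theta(d\log(1/\tau))$. Suppose a procedure reaches a version space with $\Phi(V)\le4\epsilon$ with probability $5/6$. By Markov's inequality, a draw from $\pi|_V$ then has error at most $20\epsilon$ with overall probability $2/3$. So the bound $O(\frac1\rho\log\frac1{\epsilon\pi(h^*)})$ in Theorem~8 of~\cite{TD17} is within $O(\log(1/\rho))$ of the best possible, as long as it is below the passive rate $d/\epsilon$. In particular, $\pi(h^*)$ cannot be replaced by the mass of the $\epsilon$-ball around $h^*$, which in this class is at least $\epsilon^d$.

\subsection{An Active Learning Strategy}

The strategy queries points on which the posterior is divided until such points become scarce. By Lemma~\ref{lem:flat}, what remains is essentially one small ball and a few heavy hypotheses. We make no claim about running time.

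\begin{proof}[Proof of Theorem~\ref{thm:opt}(a)]
The bound $O(d/\epsilon)$ is achieved by passive learning~\cite{HLW94}. For the other bound we use the fact that a class of VC dimension at most $d$ contains an $\eta$-cover of itself of size $(C/\eta)^d$, for an absolute constant $C$~\cite{Ha95}.

First let $\HH_0\subset\HH$ be finite and let $h^*$ be drawn from a known prior on $\HH_0$. Put $\beta=\rho/800$. Call a point \emph{divided} if both of its labels have posterior probability at least $\beta$.
\begin{enumerate}
\item While the divided points have mass at least $\tau/2$, query a draw from $\D$ conditioned on being divided.
\item Let $\nu$ be the resulting posterior and let $B=\{h:\nu(h)>1/\sqrt{200m}\}$. Draw $g$ from $\nu$ conditioned on $\HH_0\setminus B$.
\item While two members of $B$ consistent with all answers are more than $\epsilon$ apart, query a random point on which they disagree. Let $g'$ be a surviving member.
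\item If $d(g,g')\le3\epsilon$, return $g$. Otherwise query $61$ random points on which $g$ and $g'$ disagree, and return the one that is right more often.
\end{enumerate}
If $g$ or $g'$ is undefined, choose it arbitrarily in $\HH_0$. Note that every query is drawn from $\D$ conditioned on a set of mass at least $\tau/2$.

\paragraph{Labels.} Let $\eta=\tau\beta^2/2$, and let $Z$ be the element nearest to $h^*$ in a smallest $\eta$-cover of $\HH_0$. Its entropy is $O(d\log(1/\tau))$. Condition on any history in step~1, and let $X$ be the next query and $Y$ its label. Then $X$ is independent of $h^*$, and $\Pr(Y\ne Z(X))\le2\eta/\tau=\beta^2$. Writing $H_2$ for the binary entropy in nats,
\[ I(Z;X,Y)\ =\ H(Y\mid X)-H(Y\mid X,Z)\ \ge\ H_2(\beta)-H_2(\beta^2)\ \ge\ \tfrac12\beta\ln(1/\beta). \]
By the chain rule, step~1 makes $O\big(\frac{d\log(1/\tau)}{\rho\log(1/\rho)}\big)$ queries in expectation. We abort if it exceeds twenty times this bound, which has probability at most $1/20$. The later steps make at most $|B|+61\le\sqrt{200m}+61$ queries. So the total is at most some $K=O\big(\frac{d\log(1/\tau)}{\rho\log(1/\rho)}\big)$ that depends on neither $\HH_0$ nor the prior.

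\paragraph{Error.} Let $W$ be the probability that two independent draws from $\nu$ lie outside $B$ and are more than $\epsilon$ apart. Suppose $W>1/100$. Conditioning on this event gives a measure on edges with weights at most $1/m$. By Lemma~\ref{lem:flat}, there is a mass $\tau/2$ of points at which each answer kills at least $\rho/400$ of $\nu\times\nu$, and so contradicts at least $\rho/800$ of $\nu$. These points are divided, so step~1 would not have ended. Hence $W\le1/100$.

Given $\nu$, the probability that $h^*\notin B$ and $d(g,h^*)>\epsilon$ is at most $\min\{p,W/p\}\le1/10$, where $p=\nu(\HH_0\setminus B)$. If $h^*\in B$ then $d(g',h^*)\le\epsilon$. Suppose now that one of $g,g'$ is within $\epsilon$ of $h^*$. If $d(g,g')\le3\epsilon$ then $g$ has error at most $4\epsilon$. Otherwise the good one is right on $2/3$ of their region of disagreement, and by Hoeffding's inequality it loses the vote with probability less than $1/20$. Overall, the error is at most $4\epsilon$ with probability at least $4/5$.

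\paragraph{Removing the prior.} Let $\HH_0$ be a finite $\frac{\tau}{20K}$-cover of $\HH$. It partitions $\X$ into finitely many cells. Consider the strategies that make at most $K$ queries, draw each from a union of cells of mass at least $\tau/2$, observe only its cell and label, and output a member of $\HH_0$. There are finitely many deterministic strategies of this kind, and the learner above is a mixture of them. By the minimax theorem, a single mixture succeeds with probability $4/5$ for every target in $\HH_0$. Run it on $h^*\in\HH$. With probability at least $1-K\cdot\frac2\tau\cdot\frac\tau{20K}=9/10$, all answers agree with the member of $\HH_0$ nearest to $h^*$. So the error is at most $5\epsilon$ with probability at least $7/10$.
\end{proof}

\subsection{A Matching Lower Bound}

We replace the line in the toy example by a tree of degree about $1/\rho$, and take about $d$ independent copies.

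\begin{proof}[Proof of Theorem~\ref{thm:opt}(b)]
Put $\alpha=1/640$ and $b=\lfloor d/2\rfloor$. Let $n$ and $s$ be the largest powers of two with $n\le1/(80\epsilon)$ and $s\le\alpha/(4\rho)$. For small $\rho_0$ we have $n\ge32$ and $s\ge128$. Let $D$ be the largest integer with $s^{2D}\le\alpha\epsilon/(8\tau)$. Then $s^{2D}\ge\epsilon^3/\tau\ge\tau^{-2/5}$. It follows that $D\ge\frac{\log(1/\tau)}{5\log(1/\rho)}$, and that $s^D\ge1/\epsilon$ is a multiple of $n$.

A \emph{block} consists of the nodes of a complete $s$-ary tree of depth $2D$, together with $n$ \emph{heavy} points. For a leaf $\theta$, let $\chi(\theta)$ be its left-to-right position modulo $n$. The leaf gives label $1$ to the nodes on its path from the root and to heavy point $\chi(\theta)$, and label $0$ to the rest of the block. The space $\X$ consists of $b$ disjoint blocks, and a hypothesis chooses one leaf in each. Mass $\epsilon/2$ is spread evenly over all tree nodes, and the rest evenly over all heavy points. Within a block, no two nodes and no two heavy points are shattered. So the VC dimension is at most $2b\le d$.

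\paragraph{The splitting index.} Take any labeling of the nodes of one tree, and walk down from the root through children labeled $1$ for as long as possible. If the walk reaches a leaf, that one answer identifies $\theta$. Otherwise the answers at the last node and at its $s$ children are consistent with no leaf. By Lemma~\ref{lem:cert}, any measure on edges whose endpoints differ in this block is $\frac1{s+1}$-split by one of its nodes.

Let $\mu$ be a probability measure on edges longer than $\epsilon$. The endpoints of such an edge disagree on heavy points of mass more than $\epsilon/2$, and each block contributes at most $2/(bn)$ to this. So they differ in more than $\epsilon nb/4>\alpha b$ blocks. Consequently there are at least $\alpha b/2$ blocks in each of which an $\alpha/2$ fraction of $\mu$ differs. Each of these contains a node that splits $\mu$ at rate $\frac{\alpha}{2(s+1)}\ge\rho$. Together these nodes have mass at least $\frac{\alpha b}2\cdot\frac{\epsilon}{4bs^{2D}}\ge\tau$.

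\paragraph{One block.} Let $q=\min\{n/32,\,sD/128\}$ and let $\theta$ be a uniform leaf. We claim that a deterministic procedure making $q$ queries guesses $\chi(\theta)$ with probability at most $1/8$.

Let $u$ be the ancestor of $\theta$ at depth $D$. Then $\chi(\theta)$ is uniform and independent of $u$. In the \emph{ideal run}, nodes of depth at most $D$ are answered truthfully and all other queries are answered $0$. This run depends only on $u$. It coincides with the real run unless it queries a descendant of $u$ or the heavy point $\chi(\theta)$. It queries or guesses $\chi(\theta)$ with probability at most $(q+1)/n\le1/16$.

To bound the chance of querying a descendant of $u$, regard nodes as strings of digits and keep track of the prefix of $u$ confirmed so far. When a queried node extends this prefix, test its further digits against those of $u$, one at a time. Stop when a test fails, the node is exhausted, or all $D$ digits are confirmed. The test outcomes determine the ideal run, and each query causes at most one failure. If a descendant of $u$ is queried, then $u$ is determined by a sequence of outcomes that has at most $q$ failures and ends at its $D$-th success. There are $\binom{q+D}D$ such sequences, so this event has probability at most
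\[ \binom{q+D}{D}s^{-D}\ \le\ \left(\frac{e(q+D)}{sD}\right)^D\ \le\ \left(\frac e{64}\right)^D\ \le\ \frac1{16}. \]
This proves the claim.

\paragraph{All blocks.} Suppose a learner makes at most $bq/8$ queries. Call a block \emph{solved} if the output is correct on all its heavy points. Condition on the learner's coins and on the other blocks. By the claim, a given block is solved while receiving at most $q$ queries with probability at most $1/8$. At most $b/8$ blocks receive more queries. So at most $b/4$ blocks are solved in expectation, and with probability at least $1/2$ at most half are solved. The error is then at least $\frac{1-\epsilon/2}{2n}>20\epsilon$. Since $bq/8=\Omega(Q)$, the theorem follows.
\end{proof}

\section{Linear Separators}

In this section $\HH$ consists of all classifiers $h_w(x)=\mathbf 1[\ip wx>0]$, where $w=(w_0,w_1,w_2,w_3)$ is a unit vector.

\begin{theorem}\label{thm:lin}
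The following hold for suitable distributions on subsets $\X\subset\R^4$.
\begin{itemize}
\item[(a)] For all small $\epsilon$ and all $0<\tau\le\epsilon^8$, there is a distribution under which $\HH$ has weighted splitting index $(1/15,\epsilon,\tau)$ and $\Lambda(5\epsilon)=\Theta(\min\{1/\epsilon,\log(1/\tau)\})$.
\item[(b)] For every positive function $g(\epsilon)=o(1/\epsilon)$, there is a distribution with two properties. For every $\epsilon>0$, the class $\HH$ has weighted splitting index $(1/18,\epsilon,\tau(\epsilon))$ for some $\tau(\epsilon)>0$. For all small $\epsilon$, $\Lambda(\epsilon)\ge g(\epsilon)$.
\end{itemize}
\end{theorem}

At least half of the mass will lie on the \emph{curve} $(1,t,t^2,t^3)$, with $t$ uniform in $[0,1]$. There $h_w$ is the sign of a cubic polynomial. The rest will lie in thin tubes around a great circle. Every hyperplane through the origin meets the circle, and a few labels near the crossing pin the hyperplane down. To use those labels, however, a learner must first find the crossing.

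Let $N\ge256$ be a multiple of $4$ and let $M\ge60$ be an integer. The \emph{core} is a regular $NM$-gon inscribed in the unit circle of the last two coordinates. In each of the six coordinate planes, let $P_{ij}$ be the regular $N$-gon inscribed in the unit circle with $\pm e_i,\pm e_j$ among its vertices. An \emph{$(N,M)$-tube} is a set of distinct points $x_{c,y}$, one for each core vertex $c$ and each $y\in\{0\}\cup\bigcup_{i<j}P_{ij}$, such that
\[ \left\|x_{c,y}-c-\frac yM\right\|\ \le\ \frac1{NM}. \]
A tube has at most $7N^2M$ points. The next lemma, proved in the appendix, says that it supplies short certificates no matter how thin it is.

\begin{lemma}\label{lem:tube}
For every labeling of an $(N,M)$-tube, there are at most $15$ points of the tube with the following property. If $h_w$ and $h_{w'}$ agree with the labeling on these points, then $\|w-w'\|\le224/N$, and they disagree on at most an $80N^{-1/3}$ fraction of the curve.
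\end{lemma}

On the other hand, a thin tube is slow to use, and a tube with small $N$ has little to reveal.

\begin{lemma}\label{lem:hard}
Let $\X$ consist of the curve, with mass at least $1/2$, and countably many tubes. Call finitely many of the tubes \emph{coarse}, and suppose the others have $M\ge M_*$. Let $R=C\sum N^2$, where the sum is over the coarse tubes and $C$ is a sufficiently large absolute constant. For every integer $n\ge1$ there is a distribution over targets under which any learner making $q$ queries has error less than $1/(2n)$ with probability at most
\[ \frac{240\cdot2^q}{M_*}+\frac{2^R(q+1)}n . \]
\end{lemma}
\begin{proof}
Draw $\theta\in[4,5]$ and $i\in\{1,\dots,n\}$ uniformly and independently. Put $a=(i-1)/n$, $a'=i/n$ and $r=\theta-a-a'\in[2,5]$. The target is, up to scaling, the coefficient vector of $(t-a)(t-a')(t-r)$:
\[ w=\big(-aa'r,\ \ aa'+(a+a')r,\ \ -\theta,\ \ 1\big),\qquad \|w\|\le14 . \]
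On the curve it is positive exactly for $t\in(a,a')$. So for fixed $\theta$, a classifier has error less than $1/(2n)$ for at most one value of $i$.

At a tube point, $\ip w{x_{c,y}}$ is within $15/M$ of $c_3-\theta c_2$. Call the point \emph{ambiguous} if $|c_3-\theta c_2|\le15/M$. The label of any other tube point is determined by $\theta$. We need two facts about ambiguity.
\begin{itemize}
\item A given point is ambiguous with probability at most $240/M$. Indeed, if it is ambiguous for some $\theta$, then $1\le|c_2|+|c_3|\le6|c_2|+1/4$, so $|c_2|\ge1/8$.
\item For a given $\theta$, the coarse tubes contain at most $R$ ambiguous points. Indeed, the condition confines $c$ to two arcs of length $O(1/M)$. These hold $O(N)$ core vertices, each with $O(N)$ points.
\end{itemize}

Fix the learner's coins, so that it is a binary decision tree with fewer than $2^q$ query nodes. Except with probability $240\cdot2^q/M_*$ over $\theta$, every ambiguous point in this tree belongs to a coarse tube. Fix such a $\theta$. For each of the at most $2^R$ labelings of the ambiguous coarse points, follow the path that uses this labeling, answers other tube queries as $\theta$ dictates, and answers $0$ on the curve. Target $i$ follows the path of its own labeling unless a query on that path falls in its interval. So each path accounts for at most $q+1$ successful values of $i$: one per query and one for the output.
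\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
For (a), let $N=\Theta(\epsilon^{-3})$ be the least multiple of $4$ with $80N^{-1/3}\le\epsilon/2$. Let $M=\lfloor\epsilon/(14N^2\tau)\rfloor$, which is $\Omega(\tau^{-1/8})$. Spread mass $\epsilon/2$ evenly over one $(N,M)$-tube and put the rest on the curve. Every tube point has mass at least $\tau$. The $15$ answers from Lemma~\ref{lem:tube} kill every edge longer than $\epsilon$, so Lemma~\ref{lem:cert} gives the weighted splitting index.

Now apply Lemma~\ref{lem:hard} with no coarse tubes and $n=\lfloor1/(11\epsilon)\rfloor$. Success with probability $2/3$ requires $2^q\ge M/720$ or $q+1\ge n/3$. This is the lower bound, and the upper bound is Theorem~\ref{thm:opt}(a) with $\rho=\min\{\rho_0,1/15\}$.

For (b), put $N_j=256j$, $R_j=C\sum_{i\le j}N_i^2$ and $n(\epsilon)=\lfloor1/(3\epsilon)\rfloor$. Since $g(\epsilon)=o(1/\epsilon)$, there are integers $3\le n_1<n_2<\cdots$ such that
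\[ 2^{R_j}(g(\epsilon)+1)\le n(\epsilon)/3\quad\text{whenever }n(\epsilon)\ge n_j . \]
Let $T_j$ be an $(N_j,4^{n_j})$-tube. Choose the points of these tubes one at a time, using the slack in the definition, so that any four are linearly independent. Give the curve mass $1/2$ and spread mass $2^{-j-1}$ evenly over $T_j$.

For small $\epsilon$, put $n=n(\epsilon)$, take $j$ with $n_j\le n<n_{j+1}$, and call $T_1,\dots,T_j$ coarse. By Lemma~\ref{lem:hard}, a learner making $q\le g(\epsilon)\le n$ queries has error at most $\epsilon$ with probability at most $240\cdot2^{-n}+1/3<2/3$.

To establish the splitting index, fix any $\epsilon>0$. Let $F$ be a finite union of tubes such that the remaining tubes have mass at most $\epsilon/2$. By linear independence there is a $\sigma>0$ such that each unit vector $w$ has $|\ip wx|\le\sigma$ for at most three points $x\in F$. Choose $j$ with $448/N_j\le\sigma$ and $80N_j^{-1/3}\le\epsilon/2$.

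Given a labeling of $F\cup T_j$, take the $15$ points that Lemma~\ref{lem:tube} provides in $T_j$. If no separator is consistent with their labels, these answers kill every edge. Otherwise fix a consistent $h_w$, and add the points $x\in F$ with $|\ip wx|\le\sigma$. Tube points have norm at most $2$, so all separators consistent with these at most $18$ answers agree with each other throughout $F$. They are therefore within $\epsilon$ of each other. Lemma~\ref{lem:cert} finishes the proof, with $\tau(\epsilon)$ the least mass of a point in $F\cup T_j$.
\end{proof}

\section*{Appendix: Proof Details}

\subsection*{Proof of Lemma~\ref{lem:tube}}

We begin with an observation about a single polygon.

\begin{lemma}\label{lem:polygon}
Let $P\subset\R^4$ be a regular polygon with an even number $J$ of vertices, inscribed in a unit circle centered at the origin. For every $f:P\to\{0,1\}$ there are vertices $y,y'$ with the following property. If $w$ is a unit vector and, for both $z\in\{y,y'\}$, we have $f(z)=\mathbf 1[\ip wz+b_z>0]$ for some $|b_z|\le\delta$, then $|\ip wy|\le\delta+2\pi/J$.
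\end{lemma}
\begin{proof}
If $f$ is constant, take any $y$ and $y'=-y$. Equal labels at these two points force $|\ip wy|\le\delta$. Otherwise take adjacent vertices with $f(y)=1$ and $f(y')=0$. Then $-\delta<\ip wy\le\ip w{y'}+2\pi/J\le\delta+2\pi/J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tube}]
We select points in three stages. Call a unit vector \emph{consistent} if it agrees with the labeling on the points selected so far.

First apply Lemma~\ref{lem:polygon} to the labels of the points $x_{c,0}$, with $\delta=1/(NM)$. This selects two points and a core vertex $c$ such that $|\ip wc|\le8/(NM)$ for every consistent $w$. For such $w$ and for all $y$,
\begin{equation}\label{eq:zoom}
\big|M\ip w{x_{c,y}}-\ip wy\big|\ \le\ 9/N .
\end{equation}

Next, for each of the six polygons $P_{ij}$, apply Lemma~\ref{lem:polygon} to the labels of $x_{c,y}$, $y\in P_{ij}$, with $\delta=9/N$. This selects at most twelve more points. It also gives a unit vector $y_{ij}$ in each coordinate plane such that $|\ip w{y_{ij}}|\le\xi:=16/N$ for every consistent $w$.

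If no vector is consistent, we are done. Otherwise fix a consistent $v$, and let $w$ be any other. Computing the determinant in an orthonormal basis of the plane that contains $y_{ij}$ gives $|w_iv_j-w_jv_i|\le2\xi$. By Lagrange's identity $1-\ip wv^2\le24\xi^2$, and so
\[ \min\{\|w-v\|^2,\|w+v\|^2\}\ =\ 2(1-|\ip wv|)\ \le\ (7\xi)^2 . \]

Finally, pick $i$ with $|v_i|\ge1/2$ and select $x_{c,e_i}$. Since $N\ge256$, we have $1/2-7\xi>9/N$. By (\ref{eq:zoom}), the vectors near $v$ and the vectors near $-v$ give this point opposite labels. Only one of the two clusters remains consistent, and it has diameter at most $14\xi=224/N$.

For the claim about the curve, let $w,w'$ be consistent and put $p(t)=\sum_iw_it^i$. Points of the curve have norm at most $2$, so $h_w$ and $h_{w'}$ can disagree only where $|p(t)|\le448/N$. Suppose this closed subset of $[0,1]$ has measure $\lambda>0$. Then it contains four points at mutual distances at least $\lambda/3$. Each Lagrange basis polynomial for these points has coefficients of $\ell_1$ norm at most $8(3/\lambda)^3$. Interpolating $p$ gives
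\[ 1\ \le\ \|w\|_1\ \le\ 4\cdot\frac{448}N\cdot\frac{216}{\lambda^3}, \]
and hence $\lambda\le80N^{-1/3}$.
\end{proof}

\end{document}
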